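# SHARP WORST-CASE BOUNDS FOR GMRES WITH THE HSS-LIKE PRECONDITIONER FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HSS-like preconditioner of Liu, Chen and Song depends on a shift $\alpha$ and a Hermitian positive definite block $Q$. For $Q=I/\gamma$ we study preconditioned GMRES in the worst case over all saddle point systems, of any order, whose blocks satisfy $\operatorname{Re}A\succeq I$, $\operatorname{Re}A^{-1}\succeq I/\nu$ and $I/\chi\preceq BB^*\preceq I$. If $\gamma\le8\alpha$, GMRES converges at a rate independent of the order. If $\gamma>8\alpha$ and $\nu$ is large enough, it can stagnate completely for any prescribed number of steps. For large $\nu$ and $\chi\le\nu$, the best parameters for this class need asymptotically $\Theta(\sqrt{\chi\nu}\log(2+\nu/\chi))$ steps per digit. The proofs rest on a sharp eigenvalue-free sector, valid for every Hermitian positive definite $Q$ with $\|B^*Q^{-1}B\|\le8\alpha$.

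*Mathematics subject classification:* 65F08, 65F10.

*Key words:* Saddle point problem, HSS-like preconditioner, GMRES, Stagnation, Lower bound.

## 1. Introduction

This paper concerns the saddle point system

$$\mathcal A\mathbf x=\begin{bmatrix}A&B^*\\-B&0\end{bmatrix}\mathbf x=\mathbf b.\tag{1.1}$$

Here $B\in\mathbb C^{m\times n}$ has rank $m$, and the Hermitian part $H=\operatorname{Re}A=(A+A^*)/2$ of $A\in\mathbb C^{n\times n}$ is positive definite. Put $S=A-H$. Starting from the Hermitian and skew-Hermitian splitting (HSS) of Bai, Golub and Ng [1], Liu, Chen and Song [10] introduced the preconditioners

$$\mathcal M_\alpha=\begin{bmatrix}\frac1{2\alpha}(\alpha I+H)(\alpha I+S)&0\\-B&Q\end{bmatrix},\qquad
\widehat{\mathcal M}_\alpha=\begin{bmatrix}\alpha I+A&0\\-B&Q\end{bmatrix},\tag{1.2}$$

where $\alpha>0$ and $Q$ is Hermitian positive definite. Their experiments use $Q=I/\gamma$.

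In [10], the stationary iteration induced by $\mathcal M_\alpha$ is shown to converge under a condition on its eigenvectors. Under that condition the preconditioned eigenvalues lie in the disk $|\lambda-1|<1$, but no GMRES estimate is given. Yang and Wu [14] studied this iteration as the Uzawa-HSS method. For other block triangular preconditioners, Klawonn and Starke [9] and Chen and Greif [3] bounded GMRES through the field of values, under equivalence or smallness assumptions on the blocks. Southworth, Sivas and Rhebergen [12] reduced the question to the Schur complement when one diagonal block is inverted exactly. To our knowledge, neither the range of parameters in which $\mathcal M_\alpha$ is a reliable preconditioner nor its best possible rate has been determined.

The link between a spectral region and a Krylov convergence rate is classical [4, 5]. Recently Chen, Epperly, Mahoney, Meyer and Urschel [2] gave sharp polynomial degree bounds for spectra with an angular gap. It is also well known that eigenvalues surrounding the origin make GMRES stagnate [11]. Our contribution is to find which gap the structure (1.2) guarantees, to show that it can close, and to optimize the resulting rate.

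We take $Q=I/\gamma$ and work in the class $\mathcal P(\nu,\chi)$ of systems (1.1), of all orders, with

$$\operatorname{Re}A\succeq I,\qquad \operatorname{Re}A^{-1}\succeq\nu^{-1}I,\qquad \chi^{-1}I\preceq BB^*\preceq I.\tag{1.3}$$

Every system (1.1) can be scaled into such a class. The number $\nu\ge1$ is the quantity governing Starke's GMRES bound [13]; for Hermitian $A$ it bounds the condition number. We prove three worst-case statements for $\mathcal M_\alpha$.

- A rate independent of the order exists for all $\nu$ and $\chi$ if and only if $\gamma\le8\alpha$ (Theorems 3.1 and 4.1).
- For fixed $\chi$, fixed $\gamma/\alpha<8$ and $1\le\alpha\le\sqrt\nu$, the asymptotic number of steps per digit is $(\nu/\alpha)^{\beta+o(1)}$ as $\nu\to\infty$, where $\beta=\pi/(2\arccos\sqrt{\gamma/(8\alpha)})$ (Theorem 4.2).
- For large $\nu$ and $\chi\le\nu$, the infimum of this number over all $\alpha,\gamma>0$ has exact order $\sqrt{\chi\nu}\log(2+\nu/\chi)$ (Theorem 4.3).

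Section 2 locates the spectrum. Section 3 gives the upper bounds, including a bound without the logarithm for $\widehat{\mathcal M}_\alpha$. Section 4 constructs the examples that give the lower bounds.

## 2. Spectral Properties of the Preconditioned Matrix

Norms are Euclidean, and a scalar added to a matrix stands for that multiple of $I$. Write $Z=\mathcal A\mathcal M_\alpha^{-1}$. This matrix is nonsingular and similar to $\mathcal M_\alpha^{-1}\mathcal A$. Set

$$\hat H=H/\alpha,\qquad \hat S=S/\alpha,\qquad \hat A=A/\alpha,\qquad E=B^*Q^{-1}B/(2\alpha).$$

With each $\lambda\ne0$ we associate

$$\zeta=-2/\lambda,\qquad t=1+\zeta,\qquad x=\operatorname{Re}t,$$

and the matrix

$$P(t)=(t+\hat H)(t+\hat S)-(t^2-1)(I-E).\tag{2.1}$$

**Lemma 2.1.** *The number $\lambda\neq0$ is an eigenvalue of $Z$ if and only if $P(t)$ is singular. Otherwise, with $\Sigma=(\alpha/\zeta)P(t)$,*

$$(Z-\lambda)^{-1}=\mathcal M_\alpha\left(\begin{bmatrix}I\\(1-\lambda^{-1})Q^{-1}B\end{bmatrix}\Sigma^{-1}\begin{bmatrix}I&\lambda^{-1}B^*Q^{-1}\end{bmatrix}-\begin{bmatrix}0&0\\0&\lambda^{-1}Q^{-1}\end{bmatrix}\right).\tag{2.2}$$

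*Proof.* The Schur complement of the block $-\lambda Q$ in $\mathcal A-\lambda\mathcal M_\alpha$ is

$$\alpha\left[\hat A+\zeta^{-1}(I+\hat H)(I+\hat S)+(\zeta+2)E\right]=\Sigma .$$

Block inversion gives (2.2). □

**Lemma 2.2.** *For $v\in\mathbb C^n$ and $u=(\bar t+\hat H)v$,*

$$\begin{aligned}\operatorname{Re}v^*P(t)u={}&x\|v\|^2+(|t|^2+1)v^*\hat Hv+x\|\hat Hv\|^2\\&+x(|t|^2-1)v^*Ev+\operatorname{Re}\big[(t^2-1)v^*E\hat Hv\big].\end{aligned}\tag{2.3}$$

*Moreover, if $\|E\|\le c\le4$ and $\operatorname{Re}\zeta\ge\frac12\sqrt c\,|\zeta|$, then $\|P(t)^{-1}\|\le|t|+\|\hat H\|$.*

*Proof.* We have $v^*(t+\hat H)=u^*$ and $\operatorname{Re}u^*\hat Su=0$. Hence the left side of (2.3) equals

$$x\|u\|^2-\operatorname{Re}\big[(t^2-1)v^*(I-E)(\bar t+\hat H)v\big].$$

Expanding, with $\operatorname{Re}[(t^2-1)\bar t]=x(|t|^2-1)$ and $2x^2-\operatorname{Re}t^2=|t|^2$, gives (2.3).

Now let $r=|\zeta|$ and $\eta=\operatorname{Re}\zeta/r\ge\sqrt c/2$. Then $x=1+r\eta\geq 1$ and

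$$x^2(|t|^2-1)-\eta^2|t^2-1|^2=r^2+2r\eta+2r^3\eta(1-\eta^2)\ge0 .$$

Thus $c|t^2-1|^2\le4x^2(|t|^2-1)$. Since $E^2\preceq cE$, the last term of (2.3) has modulus at most

$$\sqrt c\,|t^2-1|\,(v^*Ev)^{1/2}\|\hat Hv\|.\tag{2.4}$$

By the arithmetic-geometric mean inequality, this does not exceed the sum of the third and fourth terms. So $\operatorname{Re}v^*P(t)u\ge\|v\|^2$, and

$$\|P(t)u\|\ge\|v\|\ge\|u\|/(|t|+\|\hat H\|).$$

The vector $u$ is arbitrary, because $\bar t+\hat H$ is nonsingular. □

**Theorem 2.1.** *Let $Q$ be Hermitian positive definite, and suppose that $\theta=\|B^*Q^{-1}B\|/(8\alpha)\le1$. Then every eigenvalue of $\mathcal M_\alpha^{-1}\mathcal A$ satisfies*

$$\operatorname{Re}\lambda>-\sqrt\theta\,|\lambda|.$$

*Proof.* We have $\operatorname{Re}\zeta/|\zeta|=-\operatorname{Re}\lambda/|\lambda|$. Apply Lemmas 2.1 and 2.2 with $c=4\theta$. □

**Remark 2.1.** The hypothesis involves neither eigenvectors nor $A$. Lemma 4.5(i) shows that $\sqrt\theta$ cannot be replaced by a smaller number for any $\theta\in(0,1]$.

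## 3. Convergence of the Krylov Subspace Acceleration

From here on $Q=I/\gamma$, the system belongs to $\mathcal P(\nu,\chi)$, and

$$\mu=1/\alpha,\qquad L=\nu/\alpha,\qquad c=\gamma/(2\alpha).$$

The nonzero eigenvalues of $E=cB^*B$ lie in $[c/\chi,c]$. Since $\operatorname{Re}A^{-1}=A^{-1}HA^{-*}=A^{-*}HA^{-1}$, the first two conditions in (1.3) are equivalent to

$$\hat H\succeq\mu I,\qquad \hat H+\hat S^*\hat H^{-1}\hat S\preceq LI,\tag{3.1}$$

and they imply

$$\|\hat Au\|^2\le L\,u^*\hat Hu,\qquad\|\hat Hu\|^2\le L\,u^*\hat Hu.\tag{3.2}$$

Let $\Pi_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. Right preconditioned GMRES has residuals $\|\mathbf r_k\|=\min_{p\in\Pi_k}\|p(Z)\mathbf r_0\|$. Let $\Psi_k$ be the supremum of $\|\mathbf r_k\|/\|\mathbf r_0\|$ over $\mathcal P(\nu,\chi)$ and all $\mathbf r_0\ne0$. As $\Psi_{j+k}\le\Psi_j\Psi_k$, we may define $N=N(\alpha,\gamma)\in[0,\infty]$ by

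$$e^{-1/N}=\lim_{k\to\infty}\Psi_k^{1/k}=\inf_{k\geq 1}\Psi_k^{1/k}.\tag{3.3}$$

Thus $N\log 10$ is the asymptotic number of steps per digit, and $\Psi_k\ge e^{-k/N}$ for every $k$.

The letter $C$ denotes absolute constants, and $a\gtrsim b$ means $a\ge b/C$. We put $\Lambda=\nu+\chi+\alpha+\alpha^{-1}+\gamma+\gamma^{-1}$.

**Lemma 3.1.** *Let $c\le4$, $L_1=2(1+L)$ and $R=201(\alpha+\chi L/c)$. Then $\|P(t)^{-1}\|\le2+|t|+L$ in each of the regions*

$$\text{(a) }\operatorname{Re}\zeta\ge\tfrac12\sqrt c\,|\zeta|,\qquad\text{(b) }\operatorname{Re}\zeta\ge L_1,\qquad\text{(c) }|\zeta|\le\tfrac1{20},\qquad\text{(d) }|\zeta|\ge R.$$

*Proof.* Region (a) is covered by Lemma 2.2.

In (b) we have $x\ge2L$ and $|t|\ge3$, so $4(|t|^2/L)\,x(|t|^2-1)\ge c|t^2-1|^2$. By (3.2), the second and fourth terms of (2.3) then dominate (2.4). We conclude as in Lemma 2.2.

For (c), write $P(t)=(I+\hat H)(I+\hat S)+\zeta\hat A+\zeta(\zeta+2)E$. The matrix

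$$(I+\hat H)^{-1}\hat A(I+\hat S)^{-1}=\tfrac12\big[I-(I+\hat H)^{-1}(I-\hat H)(I-\hat S)(I+\hat S)^{-1}\big]$$

has norm at most one. Hence $(I+\hat H)^{-1}P(t)(I+\hat S)^{-1}$ is within $|\zeta|+4|\zeta||\zeta+2|<1/2$ of $I$, and $\|P(t)^{-1}\|\le2$.

For (d), note that $\alpha+\chi L/c\ge\alpha+L/4\ge\sqrt\nu\ge1$. Therefore

$$|t|\ge200\max\{1,\ 1/\mu,\ \chi L/c,\ L/4\},\qquad\|(t+\hat H)^{-1}\|\le2/|t|.\tag{3.4}$$

Given $u$, put $a=u^*\hat Hu$, $y=(t-t^{-1})Eu$ and $f=(t+\hat H)^{-1}P(t)u$. Then

$$f=\hat Au+y+(t+\hat H)^{-1}(u-\hat H^2u-\hat Hy).\tag{3.5}$$

Each of $\|\hat Au\|$, $\|\hat Hu\|$ and $\mu\|u\|$ is at most $\sqrt{La}$. By (3.4) and (3.5),

$$\|y\|\le\|f\|+1.05\sqrt{La}+0.04\|y\|,$$

whence $\|y\|^2\le3(La+\|f\|^2)$. Since $E^2\succeq(c/\chi)E$, we also have $|u^*y|\le2\chi\|y\|^2/(c|t|)$. Taking the real part of $u^*f$ gives

$$\begin{aligned}a&\le\|u\|\|f\|+\frac{2\chi\|y\|^2}{c|t|}+\frac2{|t|}\Big(\frac a\mu+La+\sqrt{La}\,\|y\|\Big)\\&\le\|u\|\|f\|+\tfrac12\big(a+\|f\|^2/L\big).\end{aligned}$$

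As $a\ge\mu\|u\|^2$ and $L\ge\mu$, it follows that $\mu\|u\|\le3\|f\|\le6\|P(t)u\|/|t|$. By (3.4), $\|P(t)^{-1}\|\le1$. □

**Theorem 3.1.** *If $\gamma\le8\alpha$, then $N<\infty$ for all $\nu$ and $\chi$. If $\gamma<8\alpha$, put*

$$\varphi=\arccos\sqrt{\gamma/(8\alpha)},\qquad\beta=\pi/(2\varphi).$$

*Then $\Psi_k\le\Lambda^Ce^{-k/N_+}$ for all $k$, and hence $N\le N_+$, where*

$$N_+=C^\beta\Big(\alpha+\frac{\chi\nu}\gamma\Big)\Big(1+\frac\nu\alpha\Big)^{\beta-1}.\tag{3.6}$$

*Proof.* Let $\gamma<8\alpha$, and consider the domain

$$\Omega=\{|\zeta|<\tfrac1{20}\}\cup\{|\arg\zeta|<\varphi\}\cup\{\operatorname{Re}\zeta>L_1\}\cup\{|\zeta|>R\}\cup\{\infty\}.$$

The map $\lambda=-2/\zeta$ takes $\Omega$ onto the exterior of a piecewise smooth Jordan curve $\Gamma$. The origin lies outside $\Gamma$. By Lemma 3.1, the spectrum of $Z$ lies inside. The length of $\Gamma$ and the maximum of $1/|\lambda|$ on $\Gamma$ are at most $\Lambda^C$. By (2.2) and Lemma 3.1, so is the norm of the resolvent on $\Gamma$.

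We use Faber polynomials, as in [5]. Let $\Phi$ map the exterior of $\Gamma$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. Let $F_k$ be the polynomial part of $\Phi^k$. The function $\Phi^k-F_k$ is analytic outside $\Gamma$, continuous up to $\Gamma$, and zero at infinity. Cauchy's formula gives

$$F_k(Z)=\frac1{2\pi i}\oint_\Gamma\Phi^k(\lambda)(\lambda-Z)^{-1}d\lambda,\qquad F_k(0)=\Phi(0)^k+\frac1{2\pi i}\oint_\Gamma\Phi^k(\lambda)\frac{d\lambda}\lambda .$$

Since $|\Phi|=1$ on $\Gamma$, both integral terms are bounded by some $K\le\Lambda^C$. Take $p=F_k/F_k(0)$ if $|\Phi(0)|^k\ge2K$, and $p=1$ otherwise. This yields $\Psi_k\le2K|\Phi(0)|^{-k}$.

Let $g$ be the Green function of $\Omega$ with pole at $\infty$. By conformal invariance and symmetry of Green functions, $\log|\Phi(0)|=g(0)$. By domain monotonicity, $g(\zeta)\ge\log(|\zeta|/R)$ for $|\zeta|>R$, so $g(L_1+3R)\ge1$. We apply Harnack's inequality in the half-plane, in the sector (which $\zeta^\beta$ maps onto a half-plane), and in the disk:

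$$g(2L_1)\ge\frac{L_1}{3R},\qquad g(\tfrac1{40})\ge(80L_1)^{-\beta}g(2L_1),\qquad g(0)\ge\tfrac13g(\tfrac1{40}).$$

Thus $1/g(0)\le9\cdot80^\beta RL_1^{\beta-1}$. Since $\chi L/c=2\chi\nu/\gamma$, this proves (3.6).

If $\gamma=8\alpha$, region (a) is the positive real axis. On $|\zeta|\le R$ the function $P(1+\zeta)$ is Lipschitz, uniformly over the class. So twice the bound of Lemma 3.1 holds on $\{|\arg\zeta|\le\varphi',\ |\zeta|\le R\}$ for some $\varphi'>0$ depending only on $\alpha,\nu,\chi$. The same argument with $\varphi'$ in place of $\varphi$ gives $N<\infty$. □

For comparison, we apply this argument to the second preconditioner in (1.2).

**Theorem 3.2.** *Let $\alpha=\gamma=\sqrt{\chi\nu}$. On $\mathcal P(\nu,\chi)$, GMRES preconditioned by $\widehat{\mathcal M}_\alpha$ satisfies*

$$\|\mathbf r_k\|\le\Lambda^C\exp\big(-k/(C\sqrt{\chi\nu})\big)\|\mathbf r_0\|.$$

*Proof.* Formula (2.2) holds for $\widehat{\mathcal M}_\alpha$ with $\Sigma=(1+2/\zeta)\widehat P$, where

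$$\widehat P=A+\frac{2\alpha}{\zeta+2}I+\frac{\gamma\zeta}2B^*B.$$

If $\operatorname{Re}\zeta\ge0$ or $|\zeta|\le1/20$, then $\operatorname{Re}\widehat P\succeq I$.

Let $|\zeta|\ge R=603\alpha$, and put $f=\widehat Pu$, $y=\gamma\zeta B^*Bu/2$ and $a=u^*Hu\geq\|u\|^2$. Then

$$\Big|\frac{2\alpha}{\zeta+2}\Big|\le\frac1{100},\qquad\|y\|^2\le3(\nu a+\|f\|^2),\qquad|u^*y|\le\frac{\|y\|^2}{300\nu}.$$

The real part of $u^*f$ gives $a\le2\|u\|\|f\|+\|f\|^2$, so $\|\widehat P^{-1}\|\le3$. The proof of Theorem 3.1 now applies with $\varphi=\pi/2$ and $\beta=1$. □

## 4. Extremal Examples and Optimal Parameters

We return to $\mathcal M_\alpha$ and fix $\alpha,\gamma,\nu,\chi$. Call $\lambda$, and also $\zeta=-2/\lambda$, *attainable* if $\lambda$ is an eigenvalue of $Z$ for some system in $\mathcal P(\nu,\chi)$. The attainable set is symmetric about the real axis.

The first two lemmas are standard tools. One is the minimax argument used for normal matrices in [7, 8]. The other is Carleman's method [6, Appendix G].

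**Lemma 4.1.** *Let $\lambda_1,\dots,\lambda_s$ be attainable, and let $w_j\ge0$ have sum one. Then some system in $\mathcal P(\nu,\chi)$ and some unit vector $\mathbf r_0$ satisfy*

$$\|p(Z)\mathbf r_0\|^2=\sum_jw_j|p(\lambda_j)|^2\quad\text{for all polynomials }p.\tag{4.1}$$

*Moreover, some $p\in\Pi_k$ satisfies $|p(\lambda)|\le\Psi_k$ at every attainable $\lambda$.*

*Proof.* Take the direct sum of the $s$ systems. Its summands contain unit eigenvectors $\mathbf e_j$ for $\lambda_j$, and these are mutually orthogonal. Then $\mathbf r_0=\sum\sqrt{w_j}\,\mathbf e_j$ gives (4.1).

By (4.1) and the minimax theorem, the set $\{p\in\Pi_k:\max_j|p(\lambda_j)|\le\Psi_k\}$ is nonempty. It is closed, and it is compact once $k$ of the points are distinct. The finite intersection property finishes the proof. □

**Lemma 4.2.** *Let $b:[r_1,r_2]\to[\frac12,b_0]$ be measurable, with $r_1>0$. Suppose that every circle $|\zeta|=r$, $r_1\le r\le r_2$, is cut by attainable points into finitely many arcs of angle at most $\pi/b(r)$. Then*

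$$N+1\ge\frac{e^{-3b_0}}6\exp\int_{r_1}^{r_2}b(r)\frac{dr}r.$$

*Proof.* We may assume $r_2/r_1\ge e^3$, since otherwise the right side is less than one. Take $p$ from Lemma 4.1. The attainable set is infinite, so $\Psi_k>0$. The function

$$V(\lambda)=k^{-1}\log^+(|p(\lambda)|/\Psi_k)$$

is nonnegative, subharmonic and locally Lipschitz. It vanishes at attainable points, and $V(0)=k^{-1}\log(1/\Psi_k)$.

We first bound $V$ on the circle $|\lambda|=\rho:=2/r_1$. Write $p(\lambda)=p_*\prod(\lambda-z_j)$. On this circle $|p|\le|p_*|\prod(\rho+|z_j|)$. Each circle of radius $\tau\in[\rho/2,\rho]$ contains an attainable point, so $\Psi_k\ge|p_*|\prod\big|\tau-|z_j|\big|$. The mean of $\log\big|\tau-|z_j|\big|$ over this interval is at least $\log(\rho+|z_j|)-\log(12e)$, as is seen by treating $|z_j|\le2\rho$ and $|z_j|>2\rho$ separately. Hence $V\le4$ on $|\lambda|=\rho$.

Put $s_1=\log(2/r_2)$, $s_2=\log\rho$, and

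$$J(s)=\int_0^{2\pi}V(e^{s+i\psi})^2d\psi.$$

Then $J$ is convex and nondecreasing, with $J\ge2\pi V(0)^2$ and $J(s_2)\le32\pi$. Regard $b$ as a function of $s$. The inequality $\Delta V^2\ge2|\nabla V|^2$ and Wirtinger's inequality on each arc give, as distributions on $(s_1,s_2)$,

$$J''\ge2\int(V_s^2+V_\psi^2)\,d\psi\ge2\int(V_s^2+b^2V^2)\,d\psi\ge\max\{J/2,\ 2bJ'\}.$$

With right derivatives, the first bound gives $J'(s_1+1)\ge\pi V(0)^2$. The second gives

$$32\pi\ge J'(s_2-1)\ge\pi V(0)^2\exp\Big(2\int_{s_1+1}^{s_2-1}b\,ds\Big).$$

So $V(0)\le6e^{2b_0}\exp(-\int_{s_1}^{s_2}b\,ds)$ for every $k$, and (3.3) yields the claim. □

We now construct attainable points. Scalar blocks give points close to the imaginary axis.

**Lemma 4.3.** *Let $d\in\{0,c/\chi\}$ with $d\le5$, and put $\sigma=\sigma(r)=dr+1/r$ and $C_1=10^4$. Call $r$ admissible for $d$ if*

$$r\ge C_1,\qquad C_1\mu\le\sigma(r)\le L/C_1.$$

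*For admissible $r$, the arc condition of Lemma 4.2 holds with $b(r)=1-\varepsilon(r)$, where*

$$\varepsilon(r)=1/r+10\mu/\sigma+50\sigma/L.$$

*The integral of $\varepsilon(r)/r$ over all admissible $r$ is at most $C$.*

*Proof.* Let $h=\mu+5\sigma^2/L$. Then $h\le\sigma/1000\le r/100$. For scalars $\hat H=h$, $\hat S=is$ and $E=d$,

$$P(t)=(t+h)(is+f(t)),\qquad f(t)=\frac{dt^2+ht+1-d}{t+h}.$$

On $|\zeta|=r$ we have $|f(t)|\le2\sigma$. By (2.3),

$$|t+h|^2\operatorname{Re}f(t)=x\big[1+h^2+d(|t|^2-1)\big]+h\big[|t|^2+1+d\operatorname{Re}(t^2-1)\big].$$

The first bracket is at least $0.8\sigma r$, and the second has modulus less than $8r^2$. So $\operatorname{Re}f$ changes sign on the upper half of the circle between $x=-10hr/\sigma$ and $x=10hr/\sigma$. At a zero of $\operatorname{Re}f$ on this arc we have $|\operatorname{Re}\zeta|\le r\varepsilon(r)$. Choose $is=-f(t)$ there.

Since $h\ge\mu$ and $h^2+s^2\le5\sigma^2\le Lh$, condition (3.1) holds. For $d=c/\chi$ take $A=\alpha(h+is)$ and $B=\chi^{-1/2}$. For $d=0$ take $A=\alpha(h+is)I_2$ and $B=[0\ \ 1]$. Thus $\zeta$ and $\bar\zeta$ are attainable. They cut the circle into arcs of angle at most $\pi+2\arcsin\varepsilon\le\pi/(1-\varepsilon)$, and $\varepsilon<1/100$.

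Finally, $\sigma$ is within a factor two of $1/r$ when $dr^2\le1$, and of $dr$ otherwise. On each of these two ranges, every term of $\varepsilon(r)$ is comparable to a multiple of $r$ or $1/r$, and is less than one at admissible $r$. This bounds the integral. □

The decisive examples have $n=2$ and $m=1$.

**Lemma 4.4.** *Let $1\le w\le K$ and $1/c\le K$, and define the convex function*

$$G(\omega)=\operatorname{Re}\omega+\frac{|\omega|^2/w^2+(\operatorname{Im}\omega)^2}c.$$

*Suppose that $\psi\in\mathbb R$ and $\omega_\pm\in\mathbb C$ satisfy*

$$|\omega_\pm|\le K,\qquad G(\omega_\pm)\le c/4,\qquad\pm\operatorname{Re}[e^{i\psi}(\omega_\pm-1)]\ge1/K.$$

*Put $\delta=10^{-5}K^{-6}$. Then $\zeta=re^{i\psi}$ is attainable, with $n=2$, $m=1$ and $BB^*=1$, whenever*

$$(1+\mu)/\delta\le r\le\delta L.\tag{4.2}$$

*Proof.* Let $\epsilon=10^{-3}K^{-4}$, so that $\epsilon r\ge1+\mu$. Take $\hat H=\operatorname{diag}(\epsilon r,r/\epsilon)$, and put

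$$D=(t^2-1)(t+\hat H)^{-1}=\operatorname{diag}(D_1,D_2).$$

Since $D_1-t=-(\epsilon rt+1)/(t+\epsilon r)$, we have

$$|D_1-t|\le2\epsilon r,\qquad|D_2|\le2\epsilon r,\qquad|t-\zeta|\le\epsilon r.\tag{4.3}$$

Let $\omega$ lie on the segment $[\omega_-,\omega_+]$. There $G=G(\omega)\le c/4$ and $|G|\le3K^3$. The real number $\xi=2G/(1+\sqrt{1-4G/c})$ depends continuously on $\omega$ and solves $\xi-\xi^2/c=G$. Define

$$u=\begin{bmatrix}w\\1\end{bmatrix},\qquad y=\begin{bmatrix}-\omega/w\\\xi+i\operatorname{Im}\omega\end{bmatrix},\qquad z=-tu+D(u-y).$$

Then $|y_2|\le7K^3$ and $u^*y=\xi-\operatorname{Re}\omega=\|y\|^2/c$. Take $B=y^*/\|y\|$ if $y\ne0$, and a unit row with $Bu=0$ otherwise. In both cases $Eu=cB^*Bu=y$. By (2.1), the equation $P(t)u=0$ is therefore equivalent to $\hat Su=z$.

We have

$$u^*z=\zeta(\omega-1)+(t-\zeta)(\omega-1)+(D_1-t)(w^2+\omega)+D_2(1-y_2).$$

By (4.3), the last three terms have total modulus at most $22\epsilon K^3r<r/K$. So $\operatorname{Re}u^*z$ has opposite signs at $\omega_-$ and $\omega_+$. Fix $\omega$ on the segment with $\operatorname{Re}u^*z=0$. Then

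$$\hat S=\frac{zu^*-uz^*}{\|u\|^2}-\frac{u^*z}{\|u\|^4}uu^*$$

is skew-Hermitian and satisfies $\hat Su=z$.

It remains to check (3.1). The entries of $z$ are $(D_1-t)w+D_1\omega/w$ and $-t+D_2(1-y_2)$. Hence $\|z\|\le3Kr$ and $\|\hat S\|\le9Kr$. It follows that $\hat H\succeq\mu I$ and

$$\|\hat H+\hat S^*\hat H^{-1}\hat S\|\le82K^2r/\epsilon\le r/\delta\le L.\qquad\square$$

**Lemma 4.5.** *Every $\zeta=re^{i\psi}$ that satisfies (4.2) and $|\cos\psi|\le\eta$ is attainable, with $n=2$, $m=1$ and $BB^*=1$, in each of the following cases:*

(i) *$0\le\eta\le1$, $\eta<\sqrt c/2$, and $\delta>0$ is a suitable function of $c$ and $\eta$;*

(ii) *$c\ge5$, $\eta=1$ and $\delta=10^{-11}$;*

(iii) *$c\le5$, $\eta=\sqrt c/10$ and $\delta=10^{-11}c^6$.*

*Proof.* (i) The line $\operatorname{Re}[e^{i\psi}(\omega-1)]=0$ consists of the points $1+ise^{-i\psi}$, $s\in\mathbb R$. On it,

$$\operatorname{Re}\omega+(\operatorname{Im}\omega)^2/c=1+s\sin\psi+s^2\cos^2\psi/c.$$

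The infimum is $1-\frac c4\tan^2\psi$, or $-\infty$ if $\cos\psi=0$. It is less than $c/4$ because $4\cos^2\psi<c$. So the open set $\{\operatorname{Re}\omega+(\operatorname{Im}\omega)^2/c<c/4\}$ contains points $\omega_\pm$ strictly on both sides of the line. They satisfy $G(\omega_\pm)\le c/4$ for large $w$, and they also serve for nearby $\psi$. By compactness, one $K$ works in Lemma 4.4 for all $\psi$ with $|\cos\psi|\le\eta$.

(ii) Take $\omega_\pm=1\pm e^{-i\psi}/10$, $w=2$ and $K=10$. Then $G(\omega_\pm)<1.17<c/4$.

(iii) By symmetry assume $\sin\psi>0$. Take $\omega_\pm=-1\mp i\sqrt c/2$, $w=3/\sqrt c$ and $K=10/c$. Then $G(\omega_\pm)\le-1/2$, and

$$\pm\operatorname{Re}[e^{i\psi}(\omega_\pm-1)]\ge\tfrac12\sqrt c\sin\psi-2|\cos\psi|\ge\sqrt c/4\ge1/K.\qquad\square$$

We can now show that the constant 8 in Theorem 3.1 is the best possible.

**Theorem 4.1.** *Let $\gamma>8\alpha$. There is a number $C_*$, depending only on $\gamma/\alpha$ and absolute when $\gamma\ge10\alpha$, with the following property. If $\nu\ge C_*(1+\alpha)$, then for every $k$ there are a real system in $\mathcal P(\nu,1)$ of order $6(k+1)$ and a real $\mathbf r_0\ne0$ such that*

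$$\|\mathbf r_k\|=\|\mathbf r_0\|.$$

*In particular, $N=\infty$ for every $\chi\geq1$.*

*Proof.* Since $c>4$, Lemma 4.5(i) or (ii) applies with $\eta=1$. Put $C_*=\delta^{-2}$. Then the range (4.2) is nonempty, so a whole circle centered at $\lambda=0$ is attainable. Apply Lemma 4.1 to $k+1$ equally spaced points of this circle, with equal weights. For $p\in\Pi_k$ the mean of the values $p(\lambda_j)$ is $p(0)=1$, so $\|p(Z)\mathbf r_0\|\ge1$.

This complex system has order $3(k+1)$. Separating real and imaginary parts doubles the order. It preserves (1.2), (1.3), and the norm $\|p(Z)\mathbf r_0\|$ for real $p$. For real data the GMRES polynomial may be taken real, which completes the proof. □

Below the threshold, the exponent in (3.6) is exact.

**Theorem 4.2.** *Fix $\chi\geq1$ and the ratio $\gamma/\alpha\in(0,8)$, and let $\beta$ be as in Theorem 3.1. Then, uniformly for $1\le\alpha\le\sqrt\nu$,*

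$$N=(\nu/\alpha)^{\beta+o(1)}\qquad(\nu\to\infty).$$

*Proof.* Since $\alpha\le L$, the bound (3.6) is $O(L^\beta)$. For the lower bound, fix $\eta<\sqrt c/2$ and take $\delta$ from Lemma 4.5(i). As $\mu\le1$, Lemma 4.2 applies on $[2/\delta,\delta L]$ with the constant $b=\pi/(2\arccos\eta)$. So $N+1$ is at least a fixed multiple of $L^b$. Finally $L\ge\sqrt\nu\to\infty$, and $b\to\beta$ as $\eta\to\sqrt c/2$. □

It remains to optimize over both parameters.

**Theorem 4.3.** *There are absolute constants $\nu_0$ and $C$ with the following property. Let $\nu\ge\nu_0$ and $1\le\chi\le\nu$, and put*

$$\ell=\log(2+\nu/\chi),\qquad N_*=\sqrt{\chi\nu}\,\ell.$$

(i) *For $\alpha=\sqrt{\chi\nu}\,\ell$ and $\gamma=\sqrt{\chi\nu}/\ell$, we have $\Psi_k\le\nu^Ce^{-k/(CN_*)}$ for all $k$.*

(ii) *For all $\alpha,\gamma>0$, we have $\Psi_k\ge e^{-Ck/N_*}$ for all $k$.*

*Hence $\inf_{\alpha,\gamma}N=\Theta(N_*)$. For $0<\mathrm{tol}\le1/\nu$, the best parameters need $\Theta(N_*\log(1/\mathrm{tol}))$ steps in the worst case to reach relative residual $\mathrm{tol}$.*

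*Proof.* Note that $\ell>1$ and $\sqrt\nu\le N_*\le C\nu$.

(i) Here $\gamma/\alpha=\ell^{-2}$, so $\beta-1\le1/\ell$. Consequently

$$(1+\nu/\alpha)^{\beta-1}\le(2+\nu/\chi)^{1/\ell}=e.$$

Also $\alpha+\chi\nu/\gamma=2N_*$ and $\Lambda\le\nu^C$. Now apply Theorem 3.1.

(ii) By (3.3), and because $\nu_0$ may be taken large, it suffices to show $N+1\gtrsim N_*$. Lemmas 4.2 and 4.3 give

$$N+1\gtrsim r_2/r_1\tag{4.4}$$

whenever all $r\in[r_1,r_2]$ are admissible for the same $d$. This is trivially true if the interval is empty. Let $L_0=2\cdot10^{22}$, and take $\nu_0\ge L_0$. There are four cases.

*Case 1: $L<L_0$.* The interval $[C_1\max\{1,1/L\},\ \alpha/C_1]$ is admissible for $d=0$. By (4.4), $N+1\gtrsim\min\{\alpha,\nu\}\gtrsim\nu$.

*Case 2: $L\ge L_0$ and $c\ge5$.* Then $\nu\ge10^{22}(1+\alpha)$. By Theorem 4.1, with $\delta$ from Lemma 4.5(ii), $N=\infty$.

In the remaining cases $L\ge L_0$ and $c<5$, and we put $d=c/\chi$.

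*Case 3: $\sqrt d\le C_1\mu$.* The interval $[C_1\max\{1,\mu/d\},\ L/(2C_1d)]$ is admissible for $d$. Since $d\le\sqrt5\,C_1\mu$, (4.4) gives $N+1\gtrsim\min\{L/d,\nu\}\gtrsim\nu$.

*Case 4: $\sqrt d>C_1\mu$.* Then $\mu<1$, and $dr+1/r\ge C_1\mu$ for all $r$. Put $R_*=\max\{\alpha,L/d\}$. The interval $[C_1,R_*/(2C_1)]$ is admissible for $0$ if $R_*=\alpha$, and for $d$ otherwise.

Let $\delta=10^{-11}c^6$. Because $R_*\ge L/5$, this interval contains the possibly empty interval $[2/\delta,\delta L]$. On the latter, Lemma 4.5(iii) allows the larger value

$$b(r)=1+\frac{\sqrt c}{20}\le\frac\pi{2\arccos(\sqrt c/10)}.$$

Elsewhere we keep $b(r)=1-\varepsilon(r)$. Lemma 4.2 gives

$$N+1\gtrsim R_*(\delta^2L/2)^{\sqrt c/20}\gtrsim R_*L^{\sqrt c/20},\tag{4.5}$$

since $\sqrt c\,|\log c|$ is bounded on $(0,5]$.

If $\alpha\ge N_*$, then (4.5) is already the claim. Otherwise $L>\sqrt{\nu/\chi}/\ell$, which together with $L\ge L_0$ implies $\log L\gtrsim\ell$. Finally $R_*\ge\sqrt{\alpha L/d}=\sqrt{\chi\nu/c}$, so (4.5) and $e^s\ge s$ give

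$$N+1\gtrsim\sqrt{\chi\nu}\;\frac{\exp(\frac1{20}\sqrt c\log L)}{\sqrt c}\ge\frac1{20}\sqrt{\chi\nu}\log L\gtrsim N_*.\qquad\square$$

**Remark 4.1.** Let $\nu/\chi$ be large, and take the parameters of Theorem 4.3(i). By Lemma 4.5(iii), some systems in the class then have an eigenvalue with $\operatorname{Re}\lambda<0$. For them the stationary iteration diverges. The optimal bound therefore covers systems that lie outside the analysis of [10].

**Remark 4.2.** By Theorem 3.2, the logarithm is the price of replacing a solve with $\alpha I+A$ by the two HSS factors. In the other direction, consider the limit $\alpha\to0$ studied in [10]. For $\widehat{\mathcal M}_0$, scalar systems with $B=1$ attain the whole circle with diameter $[\gamma/\nu,\gamma]$. The argument of Lemma 4.1 and the maximum principle then give the worst-case lower bound $((\nu-1)/(\nu+1))^k$. So, for fixed $\chi$ and scalar $Q$, an exact solve with $A$ needs at least order $\nu$ steps per digit, while one tuned HSS sweep needs order $\sqrt\nu\log\nu$.

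**Remark 4.3.** The lower bounds also hold for the true residuals of left preconditioned and restarted GMRES, whose iterates lie in the same affine Krylov spaces. A block $Q=Q_0/\gamma$ with a prescribed $Q_0$ is covered by replacing $B$ with $Q_0^{-1/2}B$ and weighting the residual accordingly.

The hard systems depend on $\alpha$, $\gamma$ and $k$, and we have not optimized the absolute constants. The bounds do not exclude faster convergence on a particular problem, or with a matrix $Q$ adapted to $A$. For instance, the successful GMRES runs in [10] have $\|B^*Q^{-1}B\|>8\alpha$. Theorem 4.1 shows that in this range, for large $\nu$, no guarantee independent of the order can follow from (1.3) alone.
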